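# DANSKIN'S THEOREM UNDER CONNECTIVITY HYPOTHESES, WITH A MINIMAX THEOREM THAT SINGLES OUT THE PRIME POWERS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Minimax, subdifferential, connected level sets, uniform mixed strategy, equivariant map.

## 1. INTRODUCTION

### 1.1. *The question raised and earlier work*

Bernhard and Rapaport [1] give a convex and a convex–concave form of Danskin's theorem [2]. For continuous data in finite dimension they read as follows.

*Hypotheses.* The space $V$ is compact, and $J:\mathbb R^n\times V\to\mathbb R$ is continuous, and convex in its first variable. Put $\bar J(u)=\max_v J(u,v)$, call $\hat V(u)$ the set of maximizers, and let

$$\mathscr D(u)=\bigcup_{v\in\hat V(u)}\partial_1J(u,v).$$

**THEOREM 1** ([1, theorems C1 and CC1]). One has $\partial\bar J(u)=\operatorname{co}\mathscr D(u)$. If moreover $V$ is a convex subset of a Banach space and $J$ is concave in $v$, then $\partial\bar J(u)=\mathscr D(u)$.

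The first formula may need $n+1$ maximizers to produce one subgradient. The second needs only one, which is why it yields the minimax theorem in [1]. Concavity makes the sets $\hat V(u)$ contractible. *How much of the convex hull is still needed when they are only $(k-1)$-connected, and what is left of the minimax theorem?*

The answer has two parts. Suppose first that the sets of maximizers are $(k-1)$-connected at every point, in the approximate sense $\mathrm T_k$ of Section 1.2. We prove that $\mathscr D(u)$ contains every face of $\partial\bar J(u)$ of dimension at most $k$. Each subgradient is then a convex combination of $\lfloor n/(k+1)\rfloor+1$ elements of $\mathscr D(u)$. It is also the plain average of $r$ such elements whenever $rk\ge n$, and for such $r$ and every compact convex $Q$,

$$\min_{u\in Q}\max_{v\in V}J(u,v)=\max_{v_1,\dots,v_r}\ \min_{u\in Q}\ \frac1r\sum_{i=1}^rJ(u,v_i).$$

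These bounds are sharp. The statement on faces has a differentiable version (theorem D), and a version in Banach spaces without compactness of $V$ (theorem C).

Suppose next that connectivity is known at one level only: for each $u$ in an $n$-dimensional compact convex set, $\{v\mid J(u,v)>\alpha\}$ is $(k-1)$-connected. Then the maximizer can secure more than $\alpha$ by mixing $\lfloor n/(k+1)\rfloor+1$ points. He can also do so with $r$ equally likely points if $rk\ge n$ and *$r$ is a prime power* (theorem VN2). Our main result is that this arithmetic condition cannot be removed. For every other $r\ge2$ and every $k\ge2r-1$ there is a counterexample with $n=rk$, in which $J$ is even affine in $u$ (theorem VN3). Thus, in dimension $66$ with $10$-connected level sets, six points suffice with suitable weights and seven suffice with equal weights, but six with equal weights may fail.

Work on the subdifferential of a supremum, from Valadier [3] to [4, 5, 6], has removed hypotheses of compactness and continuity, and retains a convex hull. We have not found in it any use of the topology of the sets of maximizers.

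In convex geometry, Fenchel [7] lowered Carathéodory's number to $n$ for connected sets. Bárány and Karasev [8] obtained $n-k+1$ for compact sets whose linear images in $\mathbb R^k$ are all convex. Our hypothesis is stronger, and the bound is divided by $k+1$ instead of being lowered by $k$. The model for our statement on faces is the fact that a $(k-1)$-tight polyhedron contains the $k$-skeleton of its convex hull; see [9]. Convex combinations of points in faces were studied by Lawrence and Soltan [10]. Dobbins [11] proved, for *every* $r$, that a point of an $rk$-polytope is the average of $r$ points of its $k$-faces; see also [12]. Theorems VN2 and VN3 may be read as a nonlinear form of his theorem and its failure outside prime powers.

In game theory the two ends of the scale are known. The bound $n+1$ is due to Bohnenblust, Karlin and Shapley [13]. A single point suffices under contractibility hypotheses [14, 15], and under connectedness hypotheses when $n=1$ [16]; see [17] for a synthesis. We claim nothing new in these extreme cases. Uniform strategies of small support are studied in [18], where they are only approximately optimal.

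The topological difference between prime powers and other integers is due to Özaydin [19]. It has been turned into counterexamples for Tverberg-type problems by means of a Whitney trick [20], and for fair division [21]. Our difficulty is to realize an equivariant map by a payoff while keeping a whole family of level sets $(k-1)$-connected. This is done in Section 5.3.

### 1.2. *Standing notation*

Throughout, $U$ is a convex subset of a Banach space $\mathscr U$, $V$ is a nonempty topological space, and $J:U\times V\to\mathbb R$ is jointly continuous. The dual $\mathscr U'$ carries the weak-star topology. We put $\bar J(u)=\sup_vJ(u,v)$ and, when this is finite,

$$V_\epsilon(u)=\{v\in V\mid J(u,v)>\bar J(u)-\epsilon\}.$$

The letters $k\ge0$ and $n,r\ge1$ denote integers. A space is *$(k-1)$-connected* if it is nonempty and every continuous map into it from a sphere $S^j$, $0\le j<k$, extends to the ball.

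*Hypothesis $\mathrm T_k$.* For all $u\in U$ and $\epsilon>0$ there is $\delta\in(0,\epsilon]$ such that every continuous map $S^j\to V_\delta(u)$, $0\le j<k$, extends to a continuous map of the ball into $V_\epsilon(u)$.

Hypothesis $\mathrm T_0$ is void. All the $\mathrm T_k$ hold if $V$ is convex and $J$ is quasi-concave in $v$. If $V$ is compact, the $V_\epsilon(u)$ form a base of neighborhoods of $\hat V(u)$. Then $\mathrm T_k$ holds as soon as each $\hat V(u)$ is $(k-1)$-connected and is a strong deformation retract of a neighborhood. The latter condition is automatic for semialgebraic data.

For a set $D$, we write $\operatorname{co}_rD$ for the set of convex combinations of $r$ points of $D$, and $\operatorname{av}_rD=\frac1r(D+\dots+D)$ for the set of their averages. Repetitions are allowed. For a convex set $K$, $\operatorname{skel}_kK$ is the union of its faces, exposed or not, of dimension at most $k$. The $k$-skeleton of a complex $\mathcal T$ is $\mathcal T^{(k)}$. The $r$-fold join of a complex $X$ is $X^{*r}$, and its points are written $\lambda_1x_1\oplus\dots\oplus\lambda_rx_r$.

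## 2. PRELIMINARY LEMMAS

### 2.1. *Selections over a skeleton*

Let $Q$ be a compact convex set of finite dimension. We triangulate it through a fixed homeomorphism with a simplex. Given a triangulation $\mathcal T$, we write $u\sim x$ when $u$ and $x$ lie in a common closed simplex. The first lemma is a variant of a classical construction [22, 15].

**LEMMA 1.** Let $W_0(u)\subset\dots\subset W_k(u)$, $u\in Q$, be nonempty subsets of $V$, each $W_j$ having an open graph. Assume that, for $j<k$, every continuous map $S^j\to W_j(u)$ extends to a map of the ball into $W_{j+1}(u)$. Then there are a triangulation $\mathcal T$ and a continuous $s:\mathcal T^{(k)}\to V$ such that $s(x)\in W_k(u)$ whenever $u\sim x$.

*Proof.* We construct such a pair $(\mathcal T,s)$ with $j$ in place of $k$, by induction on $j$. The open sets $\{u\mid v\in W_0(u)\}$ cover $Q$. For $j=0$, take $\mathcal T$ so fine that the closed star of each vertex lies in one of them, and send that vertex to the corresponding $v$.

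Let $(\mathcal T,s)$ be given for some $j<k$. Let $\tau$ be a $(j+1)$-simplex, and let $\operatorname{St}\tau$ be the union of the simplices containing it. For $u\in\operatorname{St}\tau$ we have $s(\partial\tau)\subset W_j(u)$, so $s|_{\partial\tau}$ has an extension $f:\tau\to W_{j+1}(u)$. The set of $u'$ such that $f(\tau)\subset W_{j+1}(u')$ is open. By compactness there is $\eta>0$ such that, for every $\tau$ and every $u\in\operatorname{St}\tau$, a single extension $f_{\tau,u}$ serves all $u'$ within distance $\eta$ of $u$.

Take a subdivision $\mathcal T'$ of mesh less than $\eta$. Let $a:\mathcal T'\to\mathcal T$ be a simplicial map sending each vertex to a vertex of the smallest simplex of $\mathcal T$ containing it. Then $a(\sigma)\subset\sigma$ for all $\sigma\in\mathcal T$. Put $s'=s\circ a$ on those simplices of $\mathcal T'^{(j+1)}$ that $a$ maps into $\mathcal T^{(j)}$. Any other simplex $\tau'$ of $\mathcal T'^{(j+1)}$ is mapped isomorphically onto a $(j+1)$-simplex $\tau$, and lies in $\operatorname{St}\tau$. On it, put $s'=f_{\tau,u_0}\circ a$ for some $u_0\in\tau'$.

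Let $u\sim x$ in $\mathcal T'$. Then $u\sim a(x)$ in $\mathcal T$, so $s'(x)\in W_j(u)$ if $a(x)\in\mathcal T^{(j)}$. Otherwise $x$ is interior to some $\tau'$ as above, $u$ is within $\eta$ of $u_0$, and $s'(x)\in W_{j+1}(u)$. ∎

The next lemma combines joins and Euler classes, as in [8, Section 5], with the idea of equalizing $r$ quantities by equivariance, as in [11, 12].

**LEMMA 2.** Let $\dim Q\le n$. Let $F:Q\times\mathcal T^{(k)}\to\mathbb R$ be continuous and convex in its first variable, with $F(u,x)>0$ whenever $u\sim x$.

(a) If $r(k+1)>n$, there are $x_1,\dots,x_r\in\mathcal T^{(k)}$ and convex weights $\lambda_i$ such that $\sum_i\lambda_iF(w,x_i)>0$ for all $w\in Q$.

(b) If $rk\ge n$ and $r$ is a prime power, the weights can all be taken equal to $1/r$.

*Proof.* We may assume $Q\subset\mathbb R^n$. Put $Y=(\mathcal T^{(k)})^{*r}$, and $Y_\sigma=(\sigma^{(k)})^{*r}$ for $\sigma\in\mathcal T$. As a join of $r$ complexes that are $(k-1)$-connected, $Y_\sigma$ is $(r(k+1)-2)$-connected.

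For $y=\bigoplus\lambda_ix_i$, put $\Gamma(w,y)=\sum\lambda_iF(w,x_i)$. By compactness there is $c>0$ such that $\Gamma\ge c$ on every $\sigma\times Y_\sigma$. Choose $\eta>0$ with $\eta|w|^2<c$ on $Q$, and let $m(y)$ be the unique minimizer of $\Gamma(w,y)+\eta|w|^2$ over $Q$. The map $m$ is continuous, and invariant under permutations of the factors. If

$$y\in Y_\sigma\quad\text{and}\quad m(y)\in\sigma\quad\text{for some }\sigma,\tag{2.1}$$

then $\Gamma(w,y)\ge c-\eta|w|^2>0$ for all $w\in Q$. It therefore suffices to solve (2.1), with equal weights in case (b).

(a) Since $n\le r(k+1)-1$, one can build, simplex by simplex, a continuous $\xi:Q\to Y$ with $\xi(\sigma)\subset Y_\sigma$. Brouwer's theorem gives a fixed point $u$ of $m\circ\xi$, and $y=\xi(u)$ satisfies (2.1).

(b) Let $r=\ell^a$ with $\ell$ prime. The group $G=(\mathbb Z/\ell)^a$ acts on $Y$ by permuting the factors simply transitively. The complex $E=G^{*r}$, on which $G$ acts by translation in each factor, is free, $(r-2)$-connected and of dimension $r-1$. The cells of $Q\times E$ are permuted freely and have dimension at most $n+r-1\le r(k+1)-1$. So one can build, orbit by orbit, an equivariant map $\xi:Q\times E\to Y$ with $\xi(\sigma\times E)\subset Y_\sigma$.

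Let $B$ be a closed ball containing $Q$ in its interior, and extend $\xi$ to $B\times E$ through the nearest point projection onto $Q$. We need a common zero of

$$f(u,e)=u-m(\xi(u,e)),\qquad \Phi(u,e)=\big(\lambda_i(\xi(u,e))-1/r\big)_{i\le r}.$$

At such a zero $u$ lies in $Q$, and (2.1) holds with equal weights.

On $Z=B\times(E/G)$, $f$ is a map into $\mathbb R^n$, and $\Phi$ is a section of the bundle associated with the representation $\Lambda=\{t\in\mathbb R^r\mid\sum t_i=0\}$. Use cohomology modulo $\ell$. The Euler class of this bundle is $1\times\chi$, with $\chi\in H^{r-1}(E/G)$, and $\chi\neq0$. Indeed, $\Lambda$ is a sum of nontrivial irreducible representations, whose Euler classes are nonzero elements of the polynomial part of $H^*(BG)$. Moreover $H^{r-1}(BG)\to H^{r-1}(E/G)$ is injective, because $E$ is $(r-2)$-connected.

Suppose that the open sets $Z_1=\{f\ne0\}$ and $Z_2=\{\Phi\ne0\}$ cover $Z$. The map $f$ pulls a generator of $H^n(\mathbb R^n,\mathbb R^n\setminus0)$ back to a class in $H^n(Z,Z_1)$. Deforming $m$ linearly to a constant in $Q$ shows that this class restricts on $(Z,\partial B\times E/G)$ to $\iota\times1$, where $\iota$ generates $H^n(B,\partial B)$. The section $\Phi$ pulls the Thom class back to a class in $H^{r-1}(Z,Z_2)$, which restricts to $1\times\chi$. The product of the two classes lies in $H^*(Z,Z_1\cup Z_2)=0$. Yet it restricts to $\iota\times\chi\ne0$, a contradiction. ∎

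To use $\mathrm T_k$ we need the following property, which will be checked in each case.

*Property L.* The set $U$ is open and $\bar J$ is finite. Each point of $U$ has an open neighborhood $N$ and a constant $b$ such that $\bar J$ and all the functions $J(\cdot,v)$, $v\in\bigcup_{u\in N}V_1(u)$, are $b$-Lipschitz on $N$.

**LEMMA 3.** Assume L and $\mathrm T_k$. Let $Q\subset U$ be as above, and $\epsilon>0$. There are a triangulation $\mathcal T$ of $Q$ and a continuous $s:\mathcal T^{(k)}\to V$ such that $s(x)\in V_\epsilon(u)$ whenever $u\sim x$.

*Proof.* We may take $\epsilon\le1$. For $u_0\in Q$, choose $\delta\le\epsilon/4$ such that spheres of dimension less than $k$ in $V_{2\delta}(u_0)$ contract in $V_{\epsilon/2}(u_0)$. By L, for $u$ near $u_0$,

$$V_\delta(u)\subset V_{2\delta}(u_0),\qquad V_{\epsilon/2}(u_0)\subset V_\epsilon(u).$$

By compactness, the $\delta$ of $\mathrm T_k$ can thus be chosen uniformly over $Q$. Doing this $k$ times gives $\epsilon_0\le\dots\le\epsilon_k=\epsilon$ such that lemma 1 applies to $W_j=V_{\epsilon_j}$. ∎

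### 2.2. *Skeleta of convex sets*

The first assertion of the next lemma is of the type proved in [10]. The second extends Dobbins' theorem from polytopes to compact convex sets, and the induction on the prime factors of $r$ is his.

**LEMMA 4.** Let $K$ be compact and convex, with $\dim K\le n$. Let $D$ be closed, with $\operatorname{skel}_kK\subset D\subset K$. Then

$$K=\operatorname{co}_rD\quad\text{if } r(k+1)>n,\qquad K=\operatorname{av}_rD\quad\text{if } rk\ge n.\tag{2.2}$$

*Proof.* We may assume that $k<n$, that $K\subset\mathbb R^n$, and that the point to be represented is $0\in K$. Let $K_h$ be the face on which $(\cdot,h)$ is maximal, and let $\pi$ be the nearest point projection onto $K$.

We first recall why $\Sigma=\{h\mid\dim K_h>k\}$ is small (compare [23]). The Lipschitz map $I-\pi$ sends $h+K_h$ to $h$. If $h\in\Sigma$, the set $h+K_h$ contains a point with $k+1$ rational coordinates. Hence $\Sigma$ is covered by countably many Lipschitz images of $\mathbb R^{n-k-1}$.

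Fix $\epsilon>0$ and $c>\max_{q\in K}|q|$. Take a simplex $Q$ containing the ball of radius $2$ about $0$, with a rectilinear triangulation $\mathcal T$ of mesh less than $\epsilon$. The set $\Sigma-\mathcal T^{(k)}$ has measure zero. After a small translation, $Q$ contains the unit ball and $\mathcal T^{(k)}$ misses $\Sigma$. Then $K_x\subset D$ for all $x\in\mathcal T^{(k)}$.

Put $s(x)=\pi(x/t)$, with $0<t<\epsilon/c$. Then $s(x)\in K_h$ for $h=x-ts(x)$. Since $h\mapsto K_h$ has a closed graph, $s(\mathcal T^{(k)})$ lies within $\epsilon$ of $D$ for $t$ small. Also $(s(x),h)\ge0$, because $0\in K$. Hence

$$F(u,x):=(s(x),u)+2c\epsilon>0\quad\text{whenever }u\sim x.$$

Lemma 2 gives points and weights with $|\sum\lambda_is(x_i)|<2c\epsilon$. Letting $\epsilon\to0$ proves the first assertion, and the second for $r$ prime.

Finally let $r=\ell r'$ with $\ell$ prime. Apply the prime case to each face of $K$ of dimension at most $\ell k$. This shows that the closed set $D'=\operatorname{av}_\ell D$ contains $\operatorname{skel}_{\ell k}K$. By induction on $r$, $K=\operatorname{av}_{r'}D'=\operatorname{av}_rD$. ∎

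**LEMMA 5.** Let $D\subset K$ be compact subsets of $\mathscr U'$, with $K$ convex. Assume the following.

$(\mathrm S_k)$ For every $p\in K$ and every compact convex $A\subset\mathscr U$ of dimension at most $k$, some $q\in D$ satisfies $(q-p,z)\ge0$ for all $z\in A$.

Then $\operatorname{skel}_kK\subset D$. If $(\mathrm S_k)$ holds for all $k$, then $D=K$.

*Proof.* Let $p\in K$ and $h\in\mathscr U$. Let $M$ be a subspace of $\mathscr U$ of dimension at most $k$, and put $\Pi=p+M^\perp$. Taking $A=h+\{z\in M\mid\|z\|\le R\}$, we find $q_R\in D$ with

$$(q_R-p,h)\ge R\,\|(q_R-p)|_M\|.$$

The left side is bounded. A cluster point $q$ as $R\to\infty$ therefore lies in $D\cap\Pi$ and satisfies $(q,h)\ge(p,h)$. As $h$ is arbitrary, $p\in\overline{\operatorname{co}}(D\cap\Pi)$.

If $p$ lies in a face $K'$ of dimension at most $k$, choose $M$ such that $K'\cap\Pi=\{p\}$. Then $p$ is an extreme point of $K\cap\Pi$, hence of $\overline{\operatorname{co}}(D\cap\Pi)$. Milman's converse to the Krein–Milman theorem gives $p\in D$.

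If $(\mathrm S_k)$ holds for all $k$, then $D$ meets $p+M^\perp$ for every finite dimensional $M$. So every $p\in K$ lies in the closure of $D$, which is $D$. ∎

## 3. THE DIFFERENTIABLE CASE

*Hypotheses* D.

D1. $U$ is open in $\mathbb R^n$ and $V$ is compact.

D2. The partial gradient $J'_u$ exists and is jointly continuous.

Put $\mathscr D(u)=\{J'_u(u,v)\mid v\in\hat V(u)\}$. By Danskin's theorem, the directional derivative of $\bar J$ at $u$ is the support function of $\operatorname{co}\mathscr D(u)$. This set is also Clarke's generalized gradient [24].

**THEOREM D.** Under hypotheses D and $\mathrm T_k$, for every $u\in U$ the set $D=\mathscr D(u)$ contains the $k$-skeleton of $K=\operatorname{co}\mathscr D(u)$, and formulas (2.2) hold.

*Proof.* Property L holds because $J'_u$ is locally bounded, uniformly in $v$. By lemmas 4 and 5, it suffices to check $(\mathrm S_k)$. Let $p$ and $A$ be given. Subtracting from $J$ an affine function of its first variable does not change the sets $V_\epsilon$. So we may assume $u=0$, $p=0$ and $\bar J(0)=0$.

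For small $t>0$ put $Q=tA$, and let

$$\tilde J(w,v)=J(0,v)+(J'_u(0,v),w).$$

By D1 and D2, $|J-\tilde J|\le\epsilon_t$ on $Q\times V$, where $0<\epsilon_t=o(t)$. Since $0\in\operatorname{co}\mathscr D(0)$, we have $\max_v\tilde J(w,v)\ge0$, and hence $\bar J\ge-\epsilon_t$ on $Q$.

Take $s$ from lemma 3 with $\epsilon=\epsilon_t$. Then $\tilde J(w,s(x))+3\epsilon_t>0$ whenever $w\sim x$. As $\dim Q\le k$, lemma 2(a) applies with $r=1$. It gives $v_t$ such that $\tilde J(\cdot,v_t)>-3\epsilon_t$ on $Q$. Because $J(0,v_t)\le0$, it follows that

$$J(0,v_t)\to0,\qquad (J'_u(0,v_t),z)\ge-3\epsilon_t/t\quad\text{for all }z\in A.$$

A cluster point $\hat v$ of $v_t$ as $t\to0$ lies in $\hat V(0)$, and $q=J'_u(0,\hat v)$ is nonnegative on $A$. ∎

*Remark.* None of the bounds can be improved. Let $P$ be an $n$-simplex, $V=P^{(k)}$ and $J(u,v)=(v,u)$. Each $\hat V(u)$ is the $k$-skeleton of a face, so $\mathrm T_k$ holds. Here $\mathscr D(0)$ is exactly $\operatorname{skel}_kP$. If $r(k+1)\le n$, then $\operatorname{co}_r\mathscr D(0)$ lies in the boundary of $P$. If $rk<n$, then $\operatorname{av}_r\mathscr D(0)$ has dimension less than $n$.

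## 4. THE CONVEX CASE

Here $\mathscr U$ is any Banach space and $V$ need not be compact.

*Hypotheses* C.

C1. $U$ is open, and $J(\cdot,v)$ is convex for each $v$.

C2. $\bar J$ is bounded above near each point of $U$.

We use the set in Valadier's formula [3], with the convex hull left out:

$$\mathscr D(u)=\bigcap_{\epsilon>0}\overline{\mathscr D_\epsilon(u)},\qquad \mathscr D_\epsilon(u)=\bigcup_{\|w-u\|<\epsilon,\ v\in V_\epsilon(u)}\partial_1J(w,v).$$

**THEOREM C.** Under hypotheses C and $\mathrm T_k$, the following holds at every $u\in U$.

(i) $\operatorname{skel}_k\partial\bar J(u)\subset\mathscr D(u)\subset\partial\bar J(u)$.

(ii) If $\dim\partial\bar J(u)\le n$, formulas (2.2) hold with $K=\partial\bar J(u)$ and $D=\mathscr D(u)$.

(iii) If $\mathrm T_k$ holds for all $k$, then $\partial\bar J(u)=\mathscr D(u)$.

(iv) If $V$ is compact, then $\mathscr D(u)=\bigcup_{v\in\hat V(u)}\partial_1J(u,v)$.

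*Proof.* The function $\bar J$ is convex and locally bounded above, hence locally Lipschitz. Consider a ball on which $|\bar J|\le a$, and the concentric ball $N$ of one quarter its radius. If $v\in V_1(w)$ for some $w\in N$, the convex function $J(\cdot,v)$ is at most $a$ on the large ball and at least $-a-1$ at $w$. It is thus Lipschitz on $N$, with a constant independent of $v$. This proves property L.

PROPOSITION 1. The set $\mathscr D(u)$ is a compact subset of $\partial\bar J(u)$, and (iv) holds.

*Proof of the proposition.* Let $\epsilon$ be small, and let $q\in\partial_1J(w,v)$ be as in the definition of $\mathscr D_\epsilon(u)$. By L, $\|q\|\le b$, and the subgradient inequality gives

$$J(u',v)\ge\bar J(u)+(q,u'-u)-(1+2b)\epsilon\qquad\text{for all }u'\in U.\tag{4.1}$$

The bound on $q$ gives compactness. Bounding the left side of (4.1) by $\bar J(u')$ and passing to the limit gives the inclusion.

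Let $V$ be compact and $q\in\mathscr D(u)$. Pass to the limit in (4.1) along a net for which $v$ converges as well, say to $\hat v$. We get $J(u',\hat v)\ge\bar J(u)+(q,u'-u)$ for all $u'$. Hence $\hat v\in\hat V(u)$ and $q\in\partial_1J(u,\hat v)$. The other inclusion in (iv) is clear.

PROPOSITION 2. The sets $D=\mathscr D(u)$ and $K=\partial\bar J(u)$ satisfy $(\mathrm S_k)$.

*Proof of the proposition.* As in Section 3, assume $u=0$, $p=0$ and $\bar J(0)=0$, so that $\bar J\ge0$. For small $t>0$ put $Q=tA$. Lemma 3 with $\epsilon=t^2$, followed by lemma 2(a) with $r=1$, gives $v_t$ such that $J(\cdot,v_t)>-t^2$ on $Q$.

Let $w_t$ minimize $J(\cdot,v_t)$ over $Q$. There is $q_t\in\partial_1J(w_t,v_t)$ with $(q_t,w-w_t)\ge0$ on $Q$. Thus, for $w\in Q$,

$$(q_t,w)\ge(q_t,w_t)\ge J(w_t,v_t)-J(0,v_t)>-t^2.$$

So $q_t>-t$ on $A$. Moreover $w_t\to0$ and $\bar J(w_t)-J(w_t,v_t)\to0$. By L, $J(0,v_t)\to0$ and the $q_t$ are bounded. Any cluster point of $q_t$ lies in $\mathscr D(0)$ and is nonnegative on $A$.

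Assertions (i) and (iii) now follow from lemma 5, and (ii) from lemma 4. ∎

For jointly continuous $J$, assertions (iii) and (iv) recover the convex–concave formula of [1] with no linear structure on $V$.

## 5. APPLICATION TO MINIMAX THEOREMS

### 5.1. *Connectivity near the maximum*

We first follow the route by which [1] reaches von Neumann's theorem.

**THEOREM VN1.** Assume C and $\mathrm T_k$, with $\mathscr U=\mathbb R^n$. Let $Q\subset U$ be nonempty, compact and convex. For every $r$ such that $rk\ge n$,

$$\min_{u\in Q}\sup_{v\in V}J(u,v)=\sup_{v_1,\dots,v_r}\ \min_{u\in Q}\ \frac1r\sum_{i=1}^rJ(u,v_i).$$

The supremum on the right is attained if $V$ is compact.

*Proof.* The inequality $\ge$ is clear. Let $\hat u$ minimize $\bar J$ over $Q$, and choose $\hat p\in\partial\bar J(\hat u)$ with $(\hat p,u-\hat u)\ge0$ on $Q$. By theorem C, $\hat p$ is the average of some $q_1,\dots,q_r\in\mathscr D(\hat u)$. Each $q_i$ is within $\epsilon$ of a point of $\mathscr D_\epsilon(\hat u)$, associated with some $v_i$. Averaging the corresponding inequalities (4.1) gives

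$$\frac1r\sum_iJ(u,v_i)\ge\bar J(\hat u)-(1+2b+\operatorname{diam}Q)\,\epsilon\qquad\text{for all }u\in Q.$$

Let $\epsilon\to0$. Attainment follows from continuity. ∎

### 5.2. *Connectivity at one level*

*Hypotheses* VN.

VN1. $U$ is compact and convex, of dimension at most $n$, and $J(\cdot,v)$ is convex for each $v$.

VN2. For a given real $\alpha$ and every $u\in U$, the set $\{v\mid J(u,v)>\alpha\}$ is $(k-1)$-connected.

**THEOREM VN2.** Assume hypotheses VN.

(a) If $r(k+1)>n$, there are $v_1,\dots,v_r\in V$ and convex weights $\lambda_i$ such that

$$\min_{u\in U}\sum_i\lambda_iJ(u,v_i)>\alpha.$$

(b) If $rk\ge n$ and $r$ is a prime power, the weights can all be taken equal to $1/r$.

*Proof.* Apply lemma 1 with every $W_j(u)$ equal to $\{v\mid J(u,v)>\alpha\}$. Then apply lemma 2 to $F(u,x)=J(u,s(x))-\alpha$. ∎

*Remark.* The inequalities on $r$ in both theorems are sharp. Take $V=P^{(k)}$ as in Section 3, a point $p\in P$, and $J(u,v)=(v-p,u)$, minimized over the unit ball. The min–max value is $0$, while a mixture secures $-|\sum\lambda_iv_i-p|$. Hypothesis VN2 holds for every $\alpha<0$, because the level set deformation retracts onto the $k$-skeleton of a face. It remains to choose $p$ outside $\operatorname{co}_rV$, or outside $\operatorname{av}_rV$, and $\alpha$ close to $0$.

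### 5.3. *The prime power condition is necessary*

**THEOREM VN3.** Let $r\ge2$ not be a prime power, let $k\ge2r-1$, and put $n=rk$. There are a finite $k$-dimensional simplicial complex $V$, a closed ball $U\subset\mathbb R^n$ and a continuous $J$, affine in $u$, such that hypotheses VN hold with $\alpha=0$, and yet

$$\max_{v_1,\dots,v_r}\ \min_{u\in U}\ \frac1r\sum_{i=1}^rJ(u,v_i)<0.$$

If $r$ is not twice a prime power either, the same holds for all $k\ge1$ and $n$ such that

$$2n>k+2(r-1)(k+1).\tag{5.1}$$

*Proof.* For $n=rk$, inequality (5.1) amounts to $k\ge2r-1$. So (5.1) holds in both cases. The payoff will be

$$J(u,v)=e^{\theta(v)}\big(1+(g(v),u)\big).\tag{5.2}$$

Its level sets for $\alpha=0$ depend on $g$ alone. We first construct an open set of maps $g$ that satisfy VN2. We then take $g$ in general position, and finally use $\theta$ to rule out equal weights.

Let $P\subset\mathbb R^n$ be a simplex with vertices $b_0,\dots,b_n$ and with $0$ in its interior, and put $X=P^{(k)}$. By (5.1), $(r-1)(k+1)\le n$, so $\operatorname{co}_{r-1}X$ lies in the boundary of $P$. Fix $\eta>0$ such that

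$$4\eta<\operatorname{dist}(0,\operatorname{co}_{r-1}X).\tag{5.3}$$

If $V$ is a complex with vertex set $S$, a family $z\in(\mathbb R^n)^S$ defines a map $g:V\to\mathbb R^n$ that is affine on each simplex.

PROPOSITION 1. There are a finite $k$-dimensional complex $V$ and a nonempty open set $\Omega\subset(\mathbb R^n)^S$ such that, for every $z\in\Omega$:

(i) the image under $g$ of each simplex has diameter at most $\eta$ and lies within $\eta$ of $X$;

(ii) for every $u\in\mathbb R^n$, the set $\{v\mid1+(g(v),u)>0\}$ is $(k-1)$-connected.

*Proof of the proposition.* Take a regular triangulation $\mathcal L$ of $P$ of mesh less than $\eta/3$, for instance an iterated barycentric subdivision. Regularity means that some function $\omega$, affine on each simplex of $\mathcal L$, bends strictly convexly across every interior $(n-1)$-simplex. Adding a constant and rescaling, we may also assume

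$$\omega>0,\qquad \omega\cdot\max_j|b_j|<\eta/3,\qquad \operatorname{Lip}(\omega)\operatorname{diam}P<1.$$

Call a function with all these properties *admissible*. Admissible functions are convex, and admissibility is an open condition on the values at the vertices.

Let $\mathcal L_X$ be the subcomplex triangulating $X$. Let $S$ be the set of pairs $(a,j)$, where $a$ is a vertex of $\mathcal L_X$ and $0\le j\le n$. Let $\tilde V$ be the complex whose simplices are the subsets of $S$ that project onto the vertex set of a simplex of $\mathcal L_X$. Put $V=\tilde V^{(k)}$. Let $\Omega$ be a small neighborhood of the family

$$z^0_{a,j}=a+\omega(a)\,b_j.$$

Then $|z_{a,j}-a|<\eta/3$ for $z\in\Omega$, which gives (i).

Put $h_P(u)=\max_j(b_j,u)$, so that $h_P(u)\ge c|u|$ for some $c>0$. For $u\neq0$, define $\omega_u$ at the vertices of $\mathcal L_X$ by

$$\max_j\,(z_{a,j},u)=(a,u)+h_P(u)\,\omega_u(a).$$

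Put $\omega_u=\omega$ at the other vertices of $\mathcal L$, and extend it affinely over each simplex. For $u=0$ put $\omega_0=\omega$. Then $|\omega_u-\omega|\le c^{-1}\max|z_{a,j}-z^0_{a,j}|$, a bound independent of $u$. So if $\Omega$ is small, *all* the $\omega_u$ are admissible. Fix $u$, and consider the convex function

$$\phi(x)=1+(x,u)+h_P(u)\,\omega_u(x),\qquad x\in P.$$

We reduce (ii) to a statement on $\phi$. For a function affine on each simplex of a complex, the set where it is positive deformation retracts onto the full subcomplex spanned by the vertices where it is positive. Let $\tilde V_+\subset\tilde V$ and $\mathcal L_+\subset\mathcal L_X$ be these subcomplexes for $1+(g,u)$ and for $\phi$, respectively. The projection $(a,j)\mapsto a$ maps $\tilde V_+$ to $\mathcal L_+$. It has a simplicial section, obtained by choosing a maximizing $j$ for each $a$. The composite $\tilde V_+\to\tilde V_+$ is contiguous to the identity, so the projection is a homotopy equivalence. The set in (ii) deformation retracts onto the $k$-skeleton of $\tilde V_+$. Hence it suffices to prove that $X_+=X\cap\{\phi>0\}$ is $(k-1)$-connected.

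Let $b$ be a vertex of $P$ with $(b,u)=h_P(u)$. Then $\phi(b)>0$. We claim that $\phi>0$ on the segment $[x,b]$ whenever $\phi(x)>0$. If $(x,u)\ge0$, then $\phi\ge1$ on that segment. If $(x,u)<0$, then for $t\in[0,1]$,

$$\phi(x+t(b-x))-\phi(x)\ge t\,h_P(u)\big(1-\operatorname{Lip}(\omega_u)\operatorname{diam}P\big)\ge0.$$

This proves the claim. Consequently the faces of $P$ on which $\phi$ is everywhere positive form a cone with apex $b$. The $k$-skeleton $X_0\subset X_+$ of this cone is $(k-1)$-connected.

Now let $f:S^j\to X_+$ be continuous, with $j<k$. Choose $\beta>0$ smaller than $\min\phi\circ f$ and different from the minimum of $\phi$ on each face of $P$. If the convex set $N=\{\phi\le\beta\}$ meets a face $\tau$, it contains a relative interior point of $\tau$. Radial projection from that point deformation retracts $\tau\setminus N$ onto $\partial\tau\setminus N$. Do this for all faces of $X$ that meet $N$, in order of decreasing dimension. It deforms $f$, within $X\setminus N\subset X_+$, into the union of the faces that miss $N$. This union lies in $X_0$, where the deformed map contracts. The proposition is proved.

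For $z\in\Omega$, consider the compact set of *balanced mixtures*

$$\mathcal C=\Big\{y=\bigoplus_i\lambda_iv_i\in V^{*r}\ \Big|\ \sum_i\lambda_ig(v_i)=0\Big\}.$$

Its intersections with the simplices of $V^{*r}$ make it a finite complex of convex polytopes. The symmetric group $\mathfrak S_r$ acts on it by permuting the factors.

PROPOSITION 2. One can choose $z\in\Omega$ such that:

(i) every $y\in\mathcal C$ has positive weights and pairwise distinct points, so that the action is free;

(ii) $\dim\mathcal C\le r(k+1)-1-n$;

(iii) if $y,y'\in\mathcal C$ and $v_1=v_1'$, then $y'$ is obtained from $y$ by a permutation fixing the index $1$.

*Proof of the proposition.* Let $z\in\Omega$ and $y\in\mathcal C$. Suppose that some $\lambda_i$ vanishes, or that $|g(v_i)-g(v_j)|\le3\eta$ for some $i\ne j$. Drop the $i$-th point, or replace it by the $j$-th. Then move each remaining image point to a nearest point of $X$. This gives an element of $\operatorname{co}_{r-1}X$ of norm at most $4\eta$, contrary to (5.3).

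This proves (i). It also shows that, for $i\ne j$, the supports of $v_i$ and $v_j$ are disjoint and are not joined by an edge of $V$. Regard the points of $V$ as probability vectors in $\mathbb R^S$, and put $\mu(y)=\sum\lambda_iv_i$. For $y\in\mathcal C$, the supports of the $v_i$ are the connected components of the graph induced on the support of $\mu(y)$. Hence $\mu(y)$ determines $y\in\mathcal C$ up to a permutation.

For a fixed $y\in V^{*r}$, membership in $\mathcal C$ reads $\sum_{s\in S}\mu_s(y)z_s=0$. These are $n$ independent linear equations in $z$. The semialgebraic set of pairs $(y,z)$ satisfying them thus has dimension $r(k+1)-1+n|S|-n$. So (ii) holds for all $z$ outside a semialgebraic set of dimension less than $n|S|$.

Next consider the pairs $(y,y')$ of points of $V^{*r}$ with positive weights such that $v_1=v_1'$ and $\mu(y)\ne\mu(y')$. Such a pair is given by $2r-1$ points of $V$ and two systems of weights. These pairs therefore form a semialgebraic set of dimension at most

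$$(2r-1)k+2(r-1)=k+2(r-1)(k+1)<2n.$$

Two distinct probability vectors are linearly independent. So, for each such pair, the $z$ for which both $y$ and $y'$ are balanced form a subspace of codimension $2n$. The union of these subspaces is semialgebraic, of dimension less than $n|S|$.

Choose $z$ in the open set $\Omega$, outside both exceptional sets. If $y,y'\in\mathcal C$ and $v_1=v'_1$, then $\mu(y)=\mu(y')$, so $y'$ is a permutation of $y$. By (i), this permutation fixes the index $1$.

PROPOSITION 3. There is a continuous $\mathfrak S_r$-equivariant map $\psi:\mathcal C\to\mathbb R^r$ whose $r$ coordinates are never all equal.

*Proof of the proposition.* If $r$ is neither a prime power nor twice a prime power, Avvakumov and Kudrya [21, theorem 1.1] prove that such a map exists on every compact Hausdorff space with a free action of $\mathfrak S_r$.

In the remaining case $n=rk$, so $\dim\mathcal C\le r-1$, and we recall Özaydin's argument [19]. The complement of the diagonal in $\mathbb R^r$ retracts equivariantly onto a sphere $S^{r-2}$, which is simply connected since $r\ge6$. The action on $\mathcal C$ is free, so the only obstruction to an equivariant map is a class in $H^{r-1}(\mathcal C/\mathfrak S_r)$, with twisted integer coefficients. Since $r$ is not a prime power, no Sylow subgroup of $\mathfrak S_r$ is transitive on $\{1,\dots,r\}$. Each Sylow subgroup therefore fixes a point of the sphere, and the obstruction restricted to that subgroup vanishes. By the transfer, the obstruction is annihilated by the index of every Sylow subgroup. These indices have greatest common divisor $1$, so the obstruction is zero.

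PROPOSITION 4. There is a continuous $\theta:V\to\mathbb R$ such that $\sum_ie^{\theta(v_i)}g(v_i)\ne0$ for all $v_1,\dots,v_r\in V$.

*Proof of the proposition.* The map $y\mapsto v_1(y)$ is continuous on the compact set $\mathcal C$. By proposition 2(iii) and equivariance, the continuous function $\log\lambda_1+\psi_1$ is constant on its fibers. This function therefore descends to a continuous function $\theta$ on the closed set $v_1(\mathcal C)$. Extend $\theta$ to $V$ by Tietze's theorem. By equivariance,

$$\theta(v_i(y))=\log\lambda_i(y)+\psi_i(y)\qquad\text{for all }y\in\mathcal C\text{ and all }i.\tag{5.4}$$

Suppose that $\sum_ie^{\theta(v_i)}g(v_i)=0$. Put $\rho=\sum_ie^{\theta(v_i)}$ and $\lambda_i=e^{\theta(v_i)}/\rho$. Then $y=\bigoplus\lambda_iv_i$ belongs to $\mathcal C$, and (5.4) gives $\psi_i(y)=\log\rho$ for every $i$. This contradicts proposition 3.

To conclude, define $J$ by (5.2). By compactness, $|\sum_ie^{\theta(v_i)}g(v_i)|\ge\gamma$ on $V^r$ for some $\gamma>0$. Let $U$ be the closed ball about $0$ of radius $R>r\max e^\theta/\gamma$. Hypothesis VN2 holds with $\alpha=0$ by proposition 1(ii). For all $v_1,\dots,v_r$,

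$$\min_{u\in U}\sum_iJ(u,v_i)\le r\max e^\theta-R\gamma<0.\qquad∎$$

**COROLLARY.** For an integer $r\ge2$, the following are equivalent.

(i) Whenever hypotheses VN hold with $rk\ge n$, there are $v_1,\dots,v_r$ such that $\frac1r\sum_iJ(u,v_i)>\alpha$ for all $u\in U$.

(ii) $r$ is a prime power.

*Proof.* Combine theorems VN2(b) and VN3. ∎

*Remark.* Statement (i) ranges over all $k$ and $n$. For $r$ not a prime power we have not decided each pair $(k,n)$ separately. In particular, the cases $n=rk$ with $1\le k\le2r-2$ remain open.
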